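# Arbitrarily Slow Approximation of Infinite-Horizon Mean-Field Equilibria by Contractive Finite-Horizon Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the mean-field equilibria (MFE) of discounted finite-horizon mean-field games (MFGs) must approach the infinite-horizon MFE. Aydın, Başar and Saldi proved a general approximation theorem without a rate, and an exponential rate for regularized games with small Lipschitz constants. We show that smallness cannot be replaced by its qualitative consequences. Our examples have finitely many states, two actions, rational data, and any prescribed rational discount factor in $(0,1)$. At every finite horizon their fixed-point iteration is a contraction, with any desired modulus, in a weighted $\ell_1$ norm.

The first example is one entropy-regularized game with six states, an affine cost and polynomial transitions. For every computable rate, it has an initial state-measure from which the infinite-horizon MFE is unique and the truncation error is not of the order of that rate. Uniqueness from a given initial state-measure is undecidable in this game.

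The second example has a quadratic regularizer, an affine cost and population-independent transitions. All its equilibria approach one stationary MFE exponentially fast. From one initial state-measure its finite-horizon MFE converge more slowly than every computable rate, and no infinite-horizon MFE has a computable first step.

We give matching upper bounds for rational polynomial data and either regularizer. Uniqueness always yields some computable rate, and in general some rate is computable from the halting problem.

## 1 Introduction

This paper concerns the length of the horizon that is needed when an infinite-horizon MFG is replaced by a finite-horizon one. A non-stationary infinite-horizon MFE solves infinitely many coupled forward and backward equations, so truncation is the natural way to compute it. Aydın, Başar and Saldi justified this method in two ways. Under mild regularity assumptions, accumulation points of finite-horizon MFE are infinite-horizon MFE [4, Theorem 7]. For regularized games on finite spaces whose Lipschitz constants satisfy two inequalities, the error decays exponentially in the horizon [4, Theorem 5].

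Those inequalities imply that each finite-horizon game is solved by a contraction and that the infinite-horizon MFE is unique. Under a third inequality, this MFE approaches a stationary one exponentially fast [4, Theorem 6]. All three properties can also hold when the Lipschitz constants are large. Moreover, truncating a discounted Markov decision process at time $T$ changes its value by $O(\beta^T)$, whatever the constants are. This suggests the following question.

> **Q)** Do contraction at every finite horizon, uniqueness, and fast convergence to a stationary MFE guarantee a rate for finite-horizon approximation?

We show that no computable rate can be guaranteed, even within one fixed game and with a constant that depends on the initial state-measure. The forward equation of an MFG can run a computation, and the backward equation can carry the outcome to time zero. Discounting weakens this signal at every step, but the response of the population restores it.

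Our examples satisfy the Lipschitz assumption of [4], but not its smallness conditions. Their contraction norms weight each pair of a time and a state, whereas the weights in [4] do not depend on the state. As in [4], error means distance to an exact MFE. This differs from exploitability, which discounting does control; compare the strong and weak approximations of [8]. The examples are worst cases, and we make no claim about generic games.

### 1.1 Literature Review

#### 1.1.1 Horizon Truncation in MFGs

The regularized model is that of [1]. The conditions of [4] were weakened and extended to several populations in [3], and a continuous-time analogue appears in [17]. Stationary MFE are approximated through terminal value problems in [5]. The quantitative results of these works restrict the Lipschitz constants. For diffusions, [7] obtains quantitative results under a monotonicity condition. We know of no earlier lower bound that excludes a general truncation rate.

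#### 1.1.2 Computation of Equilibria

Approximate stationary and finite-horizon MFE are PPAD-hard to compute [18]. That obstruction is absent here, since our finite-horizon games are solved in $O(T)$ iterations. Non-computable equilibria are known for exchange economies with computable preferences [12], and replicator dynamics in matrix games can simulate Turing machines [2].

#### 1.1.3 Origins of the Constructions

We use Minsky's counter machines and his two-counter encoding [11]. Simulation by saturated linear gates is due to Siegelmann and Sontag [13]. Kilian and Siegelmann [10] simulated machines by analytic maps on a compact set; we prove the polynomial version that we need. Sequences without a computable rate go back to Specker [15].

Subsection 5.2 combines two ideas from computable topology. Keeping two copies of a code is a standard way to obtain connected sets without computable points (see [6]), and Kihara [9] showed that even tree-like continua can have no computable point. We give a direct construction suited to backward induction.

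### 1.2 Contributions

1. In Section 2, we describe the model and a triangular structure that gives contraction at every finite horizon.
2. In Section 3, we prove the upper bounds that remain valid without smallness (Proposition 1).
3. In Section 4, we construct the six-state entropy-regularized game. Any given computable rate fails, along infinitely many horizons, from some initial state-measure with a unique MFE (Theorem 1).
4. In Section 5, we construct the game with a quadratic regularizer. It answers Q negatively, with failure at all large horizons (Theorem 2). From one initial state-measure, all computable rates fail together and no infinite-horizon MFE is computable (Theorem 3).

## 2 Preliminaries

### 2.1 Regularized MFGs with Discounted Cost

Fix rational numbers $\beta\in(0,1)$ and $\rho>0$. A game has a finite state space $X$, actions $\{0,1\}$, a cost $c(x,a,\mu)$ and a kernel $p(\cdot|x,a,\mu)$. Throughout, $c$ and $p$ are polynomials in $\mu\in\mathcal P(X)$ with rational coefficients. A mixed action is the probability $u$ of action 1. The regularizer $\Omega$ is one of
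$$\Omega_{\rm ent}(u)=\rho\big(u\log u+(1-u)\log(1-u)\big),\qquad \Omega_{\rm quad}(u)=\rho\big(u^2+(1-u)^2\big).$$

Let $2\le T\le\infty$, and let $\boldsymbol\mu=(\mu_t)_{0\le t<T}$ be a flow starting at $\mu_0$. Define
$$q_t(x,a)=c(x,a,\mu_t)+\beta\sum_y p(y|x,a,\mu_t)V_{t+1}(y),$$
$$V_t(x)=\min_{u\in[0,1]}\{(1-u)q_t(x,0)+uq_t(x,1)+\Omega(u)\}.$$
We take $V_T=0$ if $T<\infty$, and the unique bounded solution otherwise.

Put $\Delta_t(x)=q_t(x,0)-q_t(x,1)$ and $\sigma(z)=\min\{1,\max\{0,z\}\}$. For the two regularizers, the minimizer is respectively
$$u_t(x)=\frac12+\frac12\tanh\frac{\Delta_t(x)}{2\rho},\qquad u_t(x)=\sigma\Big(\frac12+\frac{\Delta_t(x)}{4\rho}\Big).\tag{1}$$
The operator $\mathbf H_T$ of [4] keeps $\mu_0$ and, for $t+1<T$, sets
$$\mathbf H_T(\boldsymbol\mu)_{t+1}=\sum_x\mu_t(x)\big[(1-u_t(x))\,p(\cdot|x,0,\mu_t)+u_t(x)\,p(\cdot|x,1,\mu_t)\big].$$

We identify an MFE with its flow. Thus $\mathrm{MFE}_T(\mu_0)$ is the set of fixed points of $\mathbf H_T$, which is nonempty by Schauder's theorem. A stationary MFE is a constant infinite-horizon MFE. The truncation error is
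$$\mathrm{err}_T(\mu_0)=\sup_{\boldsymbol\mu^T\in \mathrm{MFE}_T(\mu_0)}\ \inf_{\boldsymbol\mu\in \mathrm{MFE}_\infty(\mu_0)}\|\mu^T_1-\mu_1\|_{\rm TV}.$$
It involves only the first step and the nearest equilibrium, so our lower bounds also apply to stronger notions of error.

### 2.2 Acyclic MFGs

Call a game *acyclic* if, for every $\mu_0$ and finite $T$, the coordinates $\mu_t(x)$, $1\le t<T$, can be ordered so that each coordinate of $\mathbf H_T(\boldsymbol\mu)$ is a Lipschitz function of the preceding coordinates of $\boldsymbol\mu$.

**Lemma 1.** *In an acyclic game, each finite horizon $T$ has a unique MFE, reached from any flow in at most $|X|T$ iterations of $\mathbf H_T$. For every $\theta\in(0,1)$, the map $\mathbf H_T$ is a $\theta$-contraction in a weighted $\ell_1$ norm.*

*Proof.* After $k$ iterations, the first $k$ coordinates do not depend on the starting flow. Let $L$ bound the $\ell_1$ Lipschitz constants of the coordinates, and give the $k$th coordinate weight $\varepsilon^k$. The Lipschitz constant of $\mathbf H_T$ is then at most $L\varepsilon/(1-\varepsilon)$. ∎

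### 2.3 Rates and Counter Machines

A *rate* is a nonincreasing sequence $r(T)$ of positive rationals tending to zero. A real vector is *computable* if an algorithm approximates it to any requested precision.

Let $(\varphi_e)$ be a standard enumeration of the partial computable functions. We use two facts from [14]. The set of $e$ with $\varphi_e$ total is not computably enumerable. For every total computable $f$, the recursion theorem gives an $e$ such that $\varphi_e$ is the constant $f(e)$.

A *counter machine* has finitely many control states and finitely many nonnegative integer counters. At each step it reads its control state and which counters are zero. It then changes its control state and changes each counter by at most one, never decreasing a zero counter. Such machines compute all partial computable functions [11].

## 3 Rates Without Restrictions on the Lipschitz Constants

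We first determine what discounting and compactness provide. The examples that follow show that these bounds are sharp.

**Proposition 1.** *Consider a game as in Subsection 2.1, and let $\mu_0$ be rational.*

*(a) If $\mathrm{MFE}_\infty(\mu_0)$ is a singleton, then $\mathrm{err}_T(\mu_0)\le r(T)$ for some computable rate $r$.*

*(b) In general, this bound holds for some rate computable with an oracle for the halting problem.*

*Proof.* On infinite flows starting at $\mu_0$, define
$$\mathcal R(\boldsymbol\mu)=\sum_{t\ge1}2^{-t}\|\mathbf H_\infty(\boldsymbol\mu)_t-\mu_t\|_{\rm TV}.$$
Along a given flow, truncation at $T$ changes $V_t$ by $O(\beta^{T-t})$, with a computable constant. By (1), $\mathcal R$ is therefore computable. Also, every horizon-$T$ MFE, extended arbitrarily, satisfies
$$\mathcal R\le CT\max\{\beta,1/2\}^T\tag{2}$$
for a computable $C$. The space of flows is computably compact, so minima of computable functions on it can be computed [16].

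Let $\mathcal E=\{\mu_1:\mathcal R(\boldsymbol\mu)=0\}$. Cover $\mathcal P(X)$ by finitely many closed balls with rational centers and radius $2^{-n-2}$. The ball centered at $\nu$ misses $\mathcal E$ exactly when
$$\min_{\boldsymbol\mu}\big\{\mathcal R(\boldsymbol\mu)+(\|\mu_1-\nu\|_{\rm TV}-2^{-n-2})^+\big\}>0.$$
Hence these balls can be enumerated. In case (a), discard them until the remaining centers are pairwise within $2^{-n-1}$, which eventually happens. In case (b), use the oracle to discard all of them. In both cases, the remaining centers form a set $Q_n$ within Hausdorff distance $2^{-n}$ of $\mathcal E$.

The number
$$m_n=\min_{\boldsymbol\mu}\big\{\mathcal R(\boldsymbol\mu)+(2^{1-n}-\operatorname{dist}(\mu_1,Q_n))^+\big\}$$
is positive and computable from $Q_n$. Compute a horizon $T_n$ beyond which the bound (2) is less than $m_n$. Then $\mathrm{err}_T(\mu_0)\le3\cdot2^{-n}$ for $T\ge T_n$, which gives the rate. ∎

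## 4 Slow Approximation Under Entropy Regularization

With the entropy regularizer, the equilibrium equations are real analytic. The main result of this section shows that this regularity gives no rate, even with six states.

**Theorem 1.** *There is an acyclic game with six states, regularizer $\Omega_{\rm ent}$, a cost affine in $\mu$ and a polynomial kernel, together with a computable sequence of rational initial state-measures $\nu_e$, such that:*

*(a) $\mathrm{MFE}_\infty(\nu_e)$ is a singleton if and only if $\varphi_e$ is total.*

*(b) For every computable rate $r$, there is an $e$ such that $\mathrm{MFE}_\infty(\nu_e)$ is a singleton and*
$$\limsup_{T\to\infty}\frac{\mathrm{err}_T(\nu_e)}{r(T)}=\infty.$$

*(c) For every total computable $f$, there is an $e$ such that $\mathrm{MFE}_\infty(\nu_e)$ is a singleton and $\mathrm{err}_T(\nu_e)>1/20$ for all $2\le T\le f(e)$.*

**Remark 1.** By (a), the rational initial state-measures with a unique MFE cannot be enumerated. Consequently, every algorithmically verifiable extension of the uniqueness criterion of [4] misses some instances of this one game.

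The proof runs a counter machine in three coordinates of the state-measure. A polynomial performs zero tests only approximately, so we must prevent errors from accumulating. We do so by emptying the counters alternately.

A run of a two-counter machine is *$\ell$-sweeping* if there are times $0=s_0<s_1<\cdots$ with two properties:

- Counter 2 is zero at $s_0,s_2,\ldots$, and counter 1 is zero at $s_1,s_3,\ldots$.
- In each *sweep* $[s_k,s_{k+1})$, no counter takes any value more than $\ell$ times.

**Lemma 2.** *There is a two-counter machine, with some control states designated as signals, whose runs from $(q_0,2^e,0)$ are all $\ell$-sweeping for one $\ell$. Such a run signals infinitely often if and only if $\varphi_e$ is total. In that case, its signal times $t_0<t_1<\cdots$ satisfy $t_j>\varphi_e(j)$.*

*Proof.* See Appendix A.1.

**Lemma 3.** *Fix a two-counter machine and $\ell$. Assign to its control states $q$ disjoint nondegenerate closed intervals $J_q\subset(0,1/4)$ with rational midpoints $z_q$. There is a rational polynomial map $F:[0,1]^3\to[0,1/4]^3$ such that, for every $\ell$-sweeping run $(q_t,n_{1,t},n_{2,t})$ and every $t$, the first coordinate of*
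$$F^t\big(z_{q_0},4^{-n_{1,0}-2},4^{-n_{2,0}-2}\big)$$
*lies in $J_{q_t}$.*

*Proof.* See Appendix A.2.

*Proof of Theorem 1.* Apply Lemma 3 to the machine of Lemma 2. Choose $J_q\subset[1/6,3/16]$ for signals and $J_q\subset[1/96,1/48]$ for the other control states. On $X=\{1,\ldots,6\}$, let
$$p(i|x,a,\mu)=F_i(\mu(1),\mu(2),\mu(3))\quad(i\le3),\qquad p(4|x,a,\mu)=\frac a8,\qquad p(5|x,a,\mu)=\frac{1_{\{x=4\}}}8.$$
State 6 receives the remaining probability, which is nonnegative. The cost is zero except that
$$c(5,a,\mu)=c_5(\mu):=-\frac{128\rho}{\beta^2}\big(48\mu(4)+48\mu(1)-4\big).$$
Let $\nu_e$ put masses $z_{q_0}$, $4^{-2^e-2}$ and $1/16$ on states 1, 2 and 3, and the rest on state 6.

Along any flow, with terms of time index at least $T$ read as zero,
$$V_t(5)-V_t(6)=c_5(\mu_t),\qquad V_t(4)-V_t(6)=\frac\beta8c_5(\mu_{t+1}),\qquad \Delta_t(x)=-\frac{\beta^2}{64}c_5(\mu_{t+2}).$$
In particular, $u_t$ does not depend on $x$. List the masses of states 1, 2, 3 in increasing time, then those of state 4 in decreasing time, then those of state 5, and finally those of state 6. This order shows that the game is acyclic.

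At an MFE starting from $\nu_e$, put $v_t=2u_t-1$ and $\zeta_t=48\mu_t(1)-1$. By Lemma 3, $\zeta_t\in[7,8]$ at signal times and $\zeta_t\in[-1/2,0]$ otherwise. The sequence $\zeta$ depends neither on the MFE nor on the horizon. Since $\mu_{t+1}(4)=(1+v_t)/16$, infinite-horizon MFE correspond bijectively to solutions of
$$v_t=h_t(v_{t+1}),\qquad h_t(v)=\tanh(3v+\zeta_{t+2}).\tag{3}$$
The horizon-$T$ MFE solves (3) for $t\le T-3$, with $v^T_{T-2}=0$. Direct estimates give three properties:

1. Every $h_t$ maps $[0.9,1]$ into itself and is a $\frac12$-contraction there, because its $\tanh$ is evaluated at a point of size at least $2.2$.
2. If $t+2$ is a signal time, $h_t$ maps $[-1,1]$ into $[0.9,1]$. Otherwise it maps $[-1,0]$ into itself.
3. We have $h_t'\ge\exp(-22)$ on $[-1,1]$.

(a) If there are infinitely many signals, every solution of (3) stays in $[0.9,1]$, and contraction makes it unique. Otherwise, both $[-1,0]$ and $[0.9,1]$ are invariant at all late times. By compactness, each contains the tail of a solution. Extending these tails backward gives two different MFE.

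(b) Choose an increasing computable $g$ with $g(t)>t$ and $r(g(t))\le\exp(-23t)$. Choose $e$ with $\varphi_e(j)=g^j(j)$, where $g^j$ is the $j$th iterate. The infinite-horizon MFE is unique by (a).

We have $t_{j+1}>g(t_j)$ for infinitely many $j$. Otherwise, for some $J$ and all large $j$, we would have $t_j\le g^{j-J}(t_J)\le g^j(j)$, contrary to Lemma 2.

For such a $j$, take $T=t_{j+1}$. Property 2 gives $v^T_{t_j-1}\le0$, whereas $v_{t_j-1}\ge0.9$. By property 3,
$$\mathrm{err}_T(\nu_e)\ge\frac{v_0-v_0^T}{16}\ge\frac{\exp(-22t_j)}{16}\ge\frac{\exp(t_j)}{16}\,r(T).$$

(c) Choose $e$ with $\varphi_e\equiv f(e)$. For $T\le f(e)$, no signal occurs before $T$. Hence $v_0^T\le0$, and the error is at least $0.9/16>1/20$. ∎

## 5 Slow Approximation in the Presence of a Stable Stationary Equilibrium

The flows of Section 4 need not converge as $t\to\infty$. We now add this property and remove the population from the transition kernel. In exchange, we use the quadratic regularizer and more states.

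**Theorem 2.** *For every rational $\kappa\in(0,1)$, there is an acyclic game with regularizer $\Omega_{\rm quad}$, a cost affine in $\mu$, and a kernel independent of $\mu$ whose rows are pairwise within total variation distance $\kappa$, such that:*

*(a) There is a unique stationary MFE $\mu^*$. For some $C$, every MFE, of every horizon and from every initial state-measure, satisfies $\|\mu_t-\mu^*\|_{\rm TV}\le C2^{-t}$.*

*(b) For every computable rate $r$, there is a rational $\mu_0$ such that $\mathrm{MFE}_\infty(\mu_0)$ is a singleton and $\mathrm{err}_T(\mu_0)/r(T)\to\infty$.*

By Proposition 1(a), the initial state-measure in (b) has to depend on $r$. Without uniqueness, one initial state-measure suffices.

**Theorem 3.** *The game of Theorem 2 can be chosen to have a rational $\mu_0$ such that:*

*(a) $\sup_{t<T}\|\mu^T_t-\mu_t\|_{\rm TV}\to0$ for some $\boldsymbol\mu\in\mathrm{MFE}_\infty(\mu_0)$.*

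*(b) $\mathrm{err}_T(\mu_0)/r(T)\to\infty$ for every computable rate $r$. Every rate that bounds $\mathrm{err}_T(\mu_0)$ computes the halting problem.*

*(c) For every $\boldsymbol\mu\in\mathrm{MFE}_\infty(\mu_0)$, the vector $\mu_1$ is not computable.*

**Remark 2.** Part (c) applies to every method, including truncation with other terminal costs. No algorithm approximates one of these MFE to arbitrary requested precision.

### 5.1 Equilibria That Execute a Program Backward in Time

Fix a number $d$ of registers, with contents $w\in[0,1]^d$. An *instruction* changes one register by
$$w^i\leftarrow\sigma(aw^j+bw^k+c),\qquad a,b,c\in\{0,\pm\tfrac12,\pm1\}.$$
A *program* is a computable infinite sequence $g_0,g_1,\ldots$ of instructions. A *thread* is a sequence in $[0,1]^d$ with $w_k=g_k(w_{k+1})$ for all $k$. The *$N$th truncation* is
$$w_k^{(N)}=g_k\circ\cdots\circ g_{N-1}(0),\qquad k\le N.$$

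**Proposition 2.** *For every $d$ and rational $\kappa\in(0,1)$, there are an acyclic game of the form in Theorem 2, satisfying its part (a), and a rational linear map $W:\mathbb R^X\to\mathbb R^d$ with the following property. For every program there is a rational $\mu_0$ such that:*

*(i) Infinite-horizon MFE correspond bijectively to threads, with $W\mu_1=w_0$.*

*(ii) $W\mu_1^T=w_0^{(N(T))}$, where $N(T)\le T$ and $N(T)\to\infty$.*

*(iii) If $w_k^{(N)}$ converges as $N\to\infty$ for each $k$, then the finite-horizon MFE converge to an infinite-horizon MFE, uniformly over $t<T$.*

*Proof.* See Appendix B.1.

We use this game, with $d$ large enough for Subsection 5.2. Fix a rational $\gamma>0$ such that
$$\|\mu-\nu\|_{\rm TV}\ge\gamma\|W\mu-W\nu\|_\infty\qquad\text{for all }\mu,\nu\in\mathcal P(X).$$

*Proof of Theorem 2.* Only (b) remains. Compute positions $k_1,k_2,\ldots$ with $k_{j+1}>k_j+1$ and $r(k_j)\le4^{-j}$. At these positions use $w^1\leftarrow(w^1+1)/2$. At the remaining positions, set the other registers to zero in cyclic order.

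The only thread is constantly $(1,0,\ldots,0)$. If exactly $j\ge1$ of the chosen positions are less than $N(T)$, the first coordinate of $w_0^{(N(T))}$ is $1-2^{-j}$. Hence
$$\mathrm{err}_T(\mu_0)\ge\gamma2^{-j}\ge\gamma2^jr(T),$$
and $j\to\infty$ with $T$. ∎

### 5.2 A Program Without Computable Threads

We want every thread to encode an infinite path through a binary tree. Instructions are continuous on a cube, so a register may lie between two valid codes. We therefore keep two codes, of which at least one is valid. Such pairs form a grid, which has cycles and hence is not a retract of a square. We remove the cycles by recording a monotone route through the grid.

For a binary sequence $\alpha$, put $\langle\alpha\rangle=\sum_{n\ge1}2\alpha_n4^{-n}$, padding finite strings with zeros. Sequences that differ at or before position $n$ have codes at distance at least $4^{-n}$.

**Proposition 3.** *There is a $d$ with the following property. For every infinite computable prefix-closed set $\mathcal T$ of binary strings, there is a program with two output registers such that:*

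*(i) In every thread, at least one output register of $w_0$ equals $\langle\alpha\rangle$ for an infinite path $\alpha$ of $\mathcal T$.*

*(ii) Both output registers of $w_0^{(N)}$ equal $\langle\tau\rangle$, where $\tau$ is the lexicographically first string of $\mathcal T$ of some length $S\le N$.*

*(iii) $w_k^{(N)}$ converges as $N\to\infty$ for every $k$.*

The proof needs two lemmas. Squares carry the maximum norm, and finite trees are metric spaces with edges of length one.

**Lemma 4.** *From a finite rooted tree $D$, one can compute Lipschitz maps $\iota:D\to[0,1]^2$ and $R:[0,1]^2\to D$, with bounds on their Lipschitz constants, such that $R\circ\iota$ is the identity. The map $\iota$ sends vertices to dyadic points and the root to $0$.*

*Proof.* See Appendix B.2.

**Lemma 5.** *Given a computable $\phi:[0,1]^2\to[0,1]$, a Lipschitz bound for it, and $k\ge1$, one can compute a finite list of instructions that evaluates a function $\psi$ with $|\psi-\phi|\le2^{1-k}$. The number of registers used is an absolute constant. Moreover, $\psi(\xi)=\phi(\xi)$ whenever $\phi$ is constant on the $2^{-k}$-ball around $\xi$ with value in $2^{-k}\mathbb Z$.*

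*Proof.* See Appendix B.3.

*Proof of Proposition 3.*

*Step 1: Trees of routes.* Number the strings of length $s$ in $\mathcal T$ lexicographically by $1,\ldots,n_s$. Deleting the last bit defines a nondecreasing map $\pi_s:\{1,\ldots,n_{s+1}\}\to\{1,\ldots,n_s\}$.

A *route* of level $s$ is a path in $\{1,\ldots,n_s\}^2$ that starts at $(1,1)$ and takes unit steps rightward or upward. Joining each route to its one-step extensions gives a finite tree $D_s$, rooted at the route with no steps. Let $P_s=(P_s^1,P_s^2)$ map a route to its endpoint, and extend it linearly over edges. At every point of $D_s$, at least one coordinate of $P_s$ is an integer.

Define $f_s:D_{s+1}\to D_s$ first on vertices. Suppose a route visits $(i_0,j_0),\ldots,(i_m,j_m)$. Its image goes right and then up to $(\pi_s(1),\pi_s(1))$, and continues along straight segments through the points $(\pi_s(i_k),\pi_s(j_k))$. This is a route because $\pi_s$ is nondecreasing. Extending a route extends its image, possibly by no steps.

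On each edge, make $f_s$ constant on the two outer thirds. On the middle third, let it traverse the path between the images of the endpoints at constant speed. For $l=1,2$ and integers $i$, we then have
$$|P^l_{s+1}(v)-i|\le\tfrac13\quad\Longrightarrow\quad P_s^l(f_s(v))=\pi_s(i).\tag{4}$$
Indeed, if coordinate $l$ is constant on the edge containing $v$, it is constant on the image of that edge. Otherwise, $v$ lies in an outer third.

*Step 2: Evaluation by instructions.* Take $\iota_s,R_s$ from Lemma 4. For $s\ge1$, let $b_s:[1,n_s]\to[0,1]$ equal the last bit of string $i$ within distance $1/3$ of $i$, and interpolate linearly elsewhere. Apply Lemma 5 coordinatewise to
$$\iota_s\circ f_s\circ R_{s+1}\qquad\text{and}\qquad \big(b_{s+1}\circ P^l_{s+1}\circ R_{s+1}\big)_{l=1,2},$$
and call the results $\psi_s$ and $\chi_s$. Choose the precision $k$ so that $2^{1-k}$ times the Lipschitz bounds of $R_s$ and $R_{s+1}$ is at most $1/6$, and so that $\iota_s$ sends vertices into $2^{-k}\mathbb Z^2$.

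Say that $\xi\in[0,1]^2$ *shows* the integer $i$, at level $s$ in coordinate $l$, if $|P_s^l(R_s(\xi))-i|\le1/6$. From (4) and Lemma 5 we obtain:

- **(A)** If $\xi$ shows $i$ at level $s+1$ in coordinate $l$, then $\psi_s(\xi)$ shows $\pi_s(i)$ at level $s$ in that coordinate. Also, $\chi_s^l(\xi)$ is exactly the last bit of string $i$.
- **(B)** For every vertex $v$ of $D_{s+1}$, we have $\psi_s(\iota_{s+1}(v))=\iota_s(f_s(v))$.

The exact equalities hold because $R_{s+1}$ maps a ball of radius $2^{-k}$ into one of radius $1/6$, where the relevant function is constant.

*Step 3: The program.* The four main registers hold $(\xi,z)\in[0,1]^2\times[0,1]^2$, and $z$ is the output. In order of execution, block $s$ does the following:

1. It sets a flag register to 1.
2. It replaces $(\xi,z)$ by $G_s(\xi,z)=\big(\psi_s(\xi),\,z/4+\chi_s(\xi)/2\big)$, initializing auxiliary registers before use and leaving the flag alone.
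3. It replaces each main register by its minimum with the flag.
4. It sets all other registers to zero.

The program lists blocks $0,1,2,\ldots$, each written in reverse order of execution. A block cut by truncation has lost its first executed instruction, so its flag stays zero and it maps $0$ to $0$. Thus a truncation containing $S$ complete blocks gives $G_0\circ\cdots\circ G_{S-1}(0,0)$.

*Step 4: Verification.* Let $(\xi_s,z_s)=G_s(\xi_{s+1},z_{s+1})$ be the main registers of a thread at the block boundaries. Each $\xi_s$ shows an integer in at least one coordinate. Hence one coordinate $l$ does so for infinitely many $s$. By (A), it does so for all $s$, and the strings shown form an infinite path $\alpha$. The recursion for $z$ gives $z_0^l=\langle\alpha\rangle$, proving (i).

The point $0$ shows 1 at level $S$ in both coordinates. Thus (A) also proves (ii).

By (B), a truncation with $S>s$ complete blocks has $\xi_s=\iota_s(v_s^S)$, where $v_s^S=f_s\circ\cdots\circ f_{S-1}(\text{root})$. The route $v_s^{S+1}$ extends $v_s^S$. Since $D_s$ has finitely many vertices, $v_s^S$ is eventually constant in $S$. Then $z_s$ converges by dominated convergence in its defining series. Continuity of the instructions proves (iii). ∎

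*Proof of Theorem 3.* Enumerate disjoint sets $E_0,E_1$ of positive integers as follows:

- Put $2e+1$ into $E_b$ if $\varphi_e(e)=b\in\{0,1\}$.
- Put $2^{e+1}(2k+1)$ into $E_1$ if $\varphi_e(k)$ halts, at a stage greater than the value $\varphi_e(k)$.

A string $\tau$ of length $s$ belongs to $\mathcal T$ if $\tau_n=b$ for every $n\le s$ placed in $E_b$ by stage $s$. This set is computable and prefix-closed, and the indicator of $E_1$ is an infinite path. Apply Propositions 3 and 2. Their parts (iii) give (a).

No path $\alpha$ is computable. Otherwise, take $e$ with $\varphi_e(j)=1-\alpha_{2j+1}$; the constraint at position $2e+1$ gives a contradiction. If an infinite-horizon MFE had a computable $\mu_1$, then a coordinate of $W\mu_1$ would give a computable code $\langle\alpha\rangle$ of a path. Separation of the codes would make $\alpha$ computable. This proves (c).

For (b), suppose that $n\in E_1$ has not been enumerated by stage $T$. The first string of any length $S\le T$, padded with zeros, has bit 0 at position $n$. Every infinite path has bit 1 there. Parts (i) and (ii) of the two propositions imply
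$$\mathrm{err}_T(\mu_0)\ge\gamma4^{-n}.\tag{5}$$
Given a computable rate $r$, choose a total, strictly increasing $\varphi_e$ with $r(\varphi_e(k))\le4^{-k^2}$. For $\varphi_e(k)<T\le\varphi_e(k+1)$, apply (5) with $n=2^{e+1}(2k+3)$. We obtain
$$\frac{\mathrm{err}_T(\mu_0)}{r(T)}\ge\gamma\,4^{\,k^2-2^{e+1}(2k+3)}\longrightarrow\infty.$$

Finally, let $r$ be any rate that bounds the error. Given $n$, use $r$ to find $T$ with $r(T)<\gamma4^{-n}$. By (5), membership of $n$ in $E_1$ is settled by stage $T$. The even elements of $E_1$ encode the halting problem. ∎

## 6 Conclusion

For regularized finite MFGs with rational polynomial data, uniqueness guarantees that a computable truncation rate exists, but it does not determine any such rate. This remains true under contraction at every finite horizon, for both regularizers. With the quadratic regularizer, it remains true when all equilibria approach one stationary MFE exponentially fast. Without uniqueness, those same conditions do not even ensure a computable infinite-horizon MFE. Any general error bound therefore needs further information, such as the Lipschitz inequalities of [3, 4]. We leave open whether an analogue of Theorem 3 holds for the entropy regularizer with polynomial data.

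## A Proofs of Section 4

### A.1 Proof of Lemma 2

Take a counter machine that receives $e$ in its first counter. For $j=0,1,\ldots$, it computes $\varphi_e(j)$, waits more than that many steps, and signals for one step.

Following Minsky, encode its counters $c_i$ as $N=\prod_i p_i^{c_i}$, where $p_i$ is the $i$th prime. Starting from $(N,0)$, a two-counter machine simulates one step in two sweeps.

The first sweep moves $N$ into counter 2 and records its residue modulo $\prod_i p_i$ in the control state. This determines all the zero tests, and hence the step to be simulated. Let $a$ and $b$ be the products of the primes whose exponents must decrease and increase, respectively. The second sweep repeats "subtract $a$ from counter 2 and add $b$ to counter 1" until counter 2 is empty.

During a sweep, both counters are monotone and each changes at bounded intervals. The run is therefore $\ell$-sweeping for a fixed $\ell$. The new machine signals once at the start of each simulated signal step, and it never runs faster than the original. ∎

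### A.2 Proof of Lemma 3

We represent a counter value $n$ by $x=\theta4^{-n-2}$ with $\theta\in[2/3,3/2]$. Then $x\in I_0=[1/24,3/32]$ if $n=0$, and $x\in I_+=[0,3/128]$ otherwise. The boxes $J_q\times I_{b_1}\times I_{b_2}$, with $b_i\in\{0,+\}$, are disjoint.

Each box determines the next control state $q'$ and the counter increments $d_1,d_2$. On that box, put
$$\bar Z=z_{q'},\qquad \bar G_i=\begin{cases}4^{-d_i},&b_i=+,\\ 4^{-d_i-2}/x_i,&b_i=0.\end{cases}$$
The second case resets the error whenever the counter is zero. Near the box, these functions satisfy
$$0<\bar Z<\tfrac14,\qquad \bar G_i>0,\qquad x_i\bar G_i<\tfrac14.\tag{6}$$
Blend them with the constant $1/8$ by a smooth partition of unity. This gives smooth functions that satisfy (6) on the entire cube.

Approximate these functions in $C^1$ by rational polynomials $Z,G_1,G_2$. The target values at the points $(z_q,0,0)$ are rational. Adding small Lagrange interpolation polynomials in $z$ therefore makes the approximations exact at these points. For any $\varepsilon>0$, we can thus preserve (6) and obtain, on every box,
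$$\max\Big\{|Z-\bar Z|,\ \Big|\log\frac{G_1}{\bar G_1}\Big|,\ \Big|\log\frac{G_2}{\bar G_2}\Big|\Big\}\le\varepsilon\big(|z-z_q|+x_1+x_2\big).\tag{7}$$
On the boxes containing $(z_q,0,0)$, this follows from the mean value theorem. On the others, $x_1+x_2\ge1/24$, so uniform approximation suffices.

Set $F=(Z,x_1G_1,x_2G_2)$. Choose $\varepsilon\le1/2$ smaller than all the radii of the $J_q$ and such that $\varepsilon(2+\ell)\le\log(3/2)$.

Let $(z_t,x_{1,t},x_{2,t})$ be the orbit, and put $\theta_{i,t}=4^{n_{i,t}+2}x_{i,t}$. We show by induction that $z_t\in J_{q_t}$ and $\theta_{i,t}\in[2/3,3/2]$. Both hold at time zero. Suppose they hold before time $t$, and for $j<t$ put
$$a_j=|z_j-z_{q_j}|+x_{1,j}+x_{2,j}\le1.$$
By (7), $|z_{j+1}-z_{q_{j+1}}|\le\varepsilon a_j$. In particular, $z_t\in J_{q_t}$.

Fix $i$. Let $s$ be the last time before $t$ at which counter $i$ is zero, or let $s=0$ if there is none. The reset at $s$, or the exact initial value, gives
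$$|\log\theta_{i,t}|\le\varepsilon\Sigma,\qquad \Sigma=\sum_{j=s}^{t-1}a_j.$$
The interval $[s,t)$ meets at most two sweeps. Therefore
$$\sum_{j=s}^{t-1}(x_{1,j}+x_{2,j})\le4\ell\cdot\frac32\sum_{n\ge0}4^{-n-2}=\frac\ell2,\qquad \sum_{j=s}^{t-1}|z_j-z_{q_j}|\le1+\varepsilon\Sigma.$$
Hence $\Sigma\le2+\ell$, which completes the induction. ∎

## B Proofs of Section 5

### B.1 Proof of Proposition 2

*Step 1: A network.* Consider a system with rational coefficients,
$$y_t=\sigma(B_-y_{t-1}+B_0y_t+B_+y_{t+1}+b),\qquad t\ge0,\tag{8}$$
where $y_{-1}\in[0,1]^n$ is given and $\sigma$ acts coordinatewise. Its *horizon-$T$ version* imposes (8) for $t\le T-2$ and sets $y_{T-1}=0$.

We call the coordinates *gates*. The network is *ordered* if the gates consist of *forward* gates followed by *backward* gates, and:

- $B_0$ is strictly lower triangular;
- $B_-$ is nonzero only in forward columns;
- $B_+$ is nonzero only in backward rows.

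Take a counter machine that, on input $e$, computes $\varphi_e(0),\varphi_e(1),\ldots$. It reads each value as the number of an instruction and spends one step in a control state labeled by that instruction. All other control states are labeled by the identity. Every program, with identities inserted, is then the label sequence for some input.

Encode the control state by a coordinate vector and a counter value $c$ by $x=2^{-c}$. The zero test is $\sigma(2x-1)$, and the counter updates are $\sigma(x/2)$, $\sigma(x)$ and $\sigma(2x)$. Negation and conjunction are $\sigma(1-s)$ and $\sigma(s+s'-1)$. A coordinate vector $(s_j)$ selects among values $v_j\in[0,1]$ through
$$\sigma\Big(\sum_j\sigma(v_j+s_j-1)\Big).$$
Thus finitely many forward gates perform one machine step per unit of time.

The backward gates apply each of the finitely many instructions to $d$ register gates at time $t+1$. They select the result named by the current label and store it in the register gates at time $t$.

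This network is ordered and does not depend on $e$, which enters only through the rational vector $y_{-1}$. Its solutions correspond bijectively to threads. Its horizon-$T$ version gives the truncation of length $N(T)\le T$, where $N(T)$ counts the program instructions emitted up to time $T-2$. This number tends to infinity.

*Step 2: Shrinking the signals.* Let the integer $M\ge1$ bound the row sums of the absolute values of $(B_-,B_0,B_+,b)$. Add a first forward gate $\lambda$, and replace each gate by two adjacent gates. With $Y_t=u_t^+-u_t^-$, impose
$$\lambda_t=\sigma(\lambda_{t-1}/2),\qquad u_t^+=\sigma(Z_t),\qquad u_t^-=\sigma(Z_t-\lambda_t\mathbf 1),$$
$$Z_t=\tfrac12B_-Y_{t-1}+B_0Y_t+2B_+Y_{t+1}+b\lambda_t.$$
Start from $\lambda_{-1}=1/M$, $u^+_{-1}=y_{-1}/M$ and $u^-_{-1}=0$.

Every solution satisfies $0\le Y_t\le\lambda_t$, and hence $Z_t\le M\lambda_t\le1$, coordinatewise. For $Z\le1$ and $\lambda>0$,
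$$\sigma(Z)-\sigma(Z-\lambda)=\lambda\,\sigma(Z/\lambda).$$
Thus $y_t=Y_t/\lambda_t$ gives a bijection with the solutions of (8), and likewise for the horizon-$T$ versions. The new network is ordered and has no constant term. Write it as
$$u_t=\sigma(\hat B_-u_{t-1}+\hat B_0u_t+\hat B_+u_{t+1}),\tag{9}$$
with gate set $I$ of size $m$.

*Step 3: The game.* The states are $i,i',i''$ for $i\in I$, and one further state $o$. With probability $1-\kappa$, the next state is uniform on $I$. With probability $\kappa$, the following move occurs:

- state $i$ goes to $i'$ under action 1;
- state $i'$ goes to $i''$ under either action;
- every other state-action pair goes to $o$.

Put $\gamma_0=\kappa(1-\kappa)/m$ and $U(\mu)=(\mu(i')/\gamma_0)_{i\in I}$. The nonzero costs are
$$c(i,1,\mu)=2\rho-4\rho(\hat B_-U(\mu))_i,$$
$$c(i',a,\mu)=-\frac{4\rho}{\beta\kappa}(\hat B_0U(\mu))_i,\qquad c(i'',a,\mu)=-\frac{4\rho}{\beta^2\kappa^2}(\hat B_+U(\mu))_i.$$

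The action has no effect outside $I$, so the policy there is $1/2$. Along any flow, omitting terms with time index at least $T$, we have
$$V_t(i'')-V_t(o)=c(i'',0,\mu_t),\qquad V_t(i')-V_t(o)=c(i',0,\mu_t)+\beta\kappa\,c(i'',0,\mu_{t+1}).$$
Also $\Delta_t(i)=-c(i,1,\mu_t)-\beta\kappa\big(V_{t+1}(i')-V_{t+1}(o)\big)$. By (1), the optimal policy on $I$ is therefore
$$u_t=\sigma\big(\hat B_-U(\mu_t)+\hat B_0U(\mu_{t+1})+\hat B_+U(\mu_{t+2})\big).\tag{10}$$
The measure $\mathbf H_T(\boldsymbol\mu)_{t+1}$ gives the states $i$, $i'$ and $i''$ the masses
$$(1-\kappa)/m,\qquad \kappa\mu_t(i)u_t(i),\qquad \kappa\mu_t(i').\tag{11}$$

List first all the coordinates $\mu_t(i)$. Next list the $\mu_t(i')$ of forward gates in increasing time, and those of backward gates in decreasing time, using the gate order within each time. Finish with the $\mu_t(i'')$ and then the $\mu_t(o)$. Equations (10) and (11) show that the game is acyclic.

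*Step 4: The equilibria.* Given a program, set $\mu_0(i)=(1-\kappa)/m$ and $\mu_0(i')=\gamma_0u_{-1}(i)$, and put the remaining mass on $o$. At an MFE, (11) gives $U(\mu_{t+1})=u_t$. So (10) becomes (9), or its horizon-$T$ version. Conversely, every solution defines an MFE through (11). The register part of $y_0=2MY_0$ is a fixed rational linear function $W\mu_1$. This proves (i) and (ii).

For an arbitrary initial state-measure, the identity $U(\mu_{t+1})=u_t$ still holds for $1\le t\le T-2$. In this range, $\lambda_t\le2^{1-t}$ and $0\le Y_t\le\lambda_t$. Consequently, $u_t(i)\le M2^{1-t}$ for $2\le t\le T-2$. By (11), every MFE is within $C2^{-t}$ of
$$\mu^*=(1-\kappa)\operatorname{Unif}(I)+\kappa\delta_o.$$
The constant flow $\mu^*$ is an MFE by (10), and this bound excludes any other stationary MFE. This proves Theorem 2(a).

Under the hypothesis of (iii), every gate converges at each fixed time, and the limits solve (9). The exponential bound makes the convergence of the flows uniform over $t<T$. ∎

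### B.2 Proof of Lemma 4

Place the vertices of depth $j$ at $(j,0),(j,1),\ldots$, in an order compatible with that of their parents. Draw straight edges, which do not cross, and scale by a power of two into the unit square. This defines an injective piecewise linear map $\iota$. From its rational data, compute $\Lambda$ such that
$$d(v,v')\le\Lambda\|\iota(v)-\iota(v')\|.$$

Write $v\preceq v'$ if $v$ lies between the root and $v'$. Let $v\ominus a$ be the point obtained by moving a distance $a$ toward the root, stopping there if necessary. Following the usual proof that trees are hyperconvex, consider the points
$$v\ominus\Lambda\|\xi-\iota(v)\|,\qquad v\in D.$$
For two points $v,v'$, the prescribed distances sum to at least $d(v,v')$. At least one of them therefore reaches or passes their last common ancestor, and the two results are comparable. Thus the displayed points form a compact chain. Let $R(\xi)$ be its greatest element. It can be computed to any precision by restricting $v$ to a fine finite net.

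If $\xi=\iota(v)$, every point of the chain is $\preceq v$, and $v$ belongs to the chain. So $R\circ\iota$ is the identity. The triangle inequality gives
$$R(\xi)\ominus\Lambda\|\xi-\xi'\|\preceq R(\xi'),$$
and the same holds with $\xi,\xi'$ exchanged. Hence $R$ is $2\Lambda$-Lipschitz. ∎

### B.3 Proof of Lemma 5

Let $L$ be the Lipschitz bound. Choose a dyadic grid of mesh $h\le2^{-k}$ with $Lh\le2^{-k}$. For each grid point $g$, compute $\bar\phi(g)\in2^{-k}\mathbb Z\cap[0,1]$ with $|\bar\phi(g)-\phi(g)|<2^{-k}$. This value is exact whenever $\phi(g)\in2^{-k}\mathbb Z$. Define
$$\psi(\xi)=\max_g\ \min\big\{\bar\phi(g),\ \sigma(2-2\|\xi-g\|/h)\big\}.$$
Terms with $\|\xi-g\|\ge h$ vanish, and a nearest grid point contributes $\bar\phi(g)$. So $\psi(\xi)$ lies between the least and greatest values of $\bar\phi$ at grid points within distance less than $h$ of $\xi$. Both accuracy statements follow.

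It remains to evaluate $\psi$. Dyadic constants are built by halving and adding $1/2$. For $a,b\in[0,1]$,
$$\min\{a,b\}=a-\sigma(a-b),\qquad \max\{a,b\}=b+\sigma(a-b),\qquad |a-b|=\sigma(a-b)+\sigma(b-a).$$
Also,
$$\sigma(2-2a/h)=1-\sigma\big((2/h)\,\sigma(a-h/2)\big),$$
and the last expression is evaluated by repeated saturated doubling. Processing the grid points one at a time, with a running maximum, uses a fixed number of registers. ∎
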